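# Broadcast Channels with Unequal Exponential Noises and Side Information

Claude

*Autonomous unpublished manuscript*

*Abstract*—We ask whether the broadcast channel (BC) with additive exponential noise and a nonnegative, mean-constrained input has the writing on dirty paper (WDP) property of its Gaussian counterpart, and what governs the trade-off between its receivers. We first find the exact minimum of $I(X;X+Z_2)$ given $I(X;X+Z_1)$ for exponential noises with means $m_1<m_2$. For two receivers and any i.i.d. interference, this gives inner and outer bounds that differ by $\ln(1+1/\mathrm{SNR})$ nats, where SNR is that of the weaker receiver. The resulting high-SNR region is strictly larger than the Gaussian formula suggests. For three receivers, the gap vanishes at high SNR if, in addition, the ratio of the two largest noise means or the middle receiver's rate grows. For all parameters, we find the capacity region to within 0.32 bit per receiver. Finally, for two unequal noise means and a class of interference laws that includes the exponential and the Gaussian, we prove that WDP fails at every SNR. No boundary point of the interference-free region with two positive rates is achievable, even if the stronger receiver knows the interference.

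## I. INTRODUCTION

BCs were introduced by Cover [2], and the capacity region of the degraded BC is due to Bergmans [3] and Gallager [4]. Evaluating this region requires the least information that reaches the weaker receiver when a given amount reaches the stronger one. Mrs. Gerber's lemma [5] supplies it for binary symmetric channels, and the entropy power inequality supplies it for Gaussian channels [6].

Gel'fand and Pinsker [7] found the capacity of a channel with side information (SI) known non-causally to the encoder. Costa [8] showed that known additive interference costs nothing on the Gaussian channel. This WDP property extends to the Gaussian BC, as shown by Kim, Sutivong and Sigurjónsson [9] and by Steinberg [10].

Additive exponential noise (AEN) imitates Gaussian noise closely. The single-user and multiple access capacities have the Gaussian form [11], [12]; see also [13]. Bounds for the single-user AEN channel with known exponential interference, which meet at high SNR, are reported in [14], [15].

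Hajizadeh and Hodtani [1] verified WDP for the three-receiver Gaussian BC and then introduced the three-receiver AEN-BC with exponential interference. Their bounds for the latter treat each rate separately, and their outer bound assumes equal noise means. They also cite an earlier study of theirs on the AEN-BC, which we know only through that citation. We know of no earlier result that gives the trade-off between unequal AEN receivers, even at high SNR, or that decides WDP for them.

In this paper, we show that the Gaussian analogy fails for unequal receivers in two ways. Theorem 1 is the AEN counterpart of Mrs. Gerber's lemma, and its extremal inputs are not the capacity-achieving inputs of [12]. Its proof writes both output densities in terms of a single smoother density, which reduces the problem to a known logarithmic Sobolev inequality [16]–[18]. Theorem 2 turns this into capacity bounds, which for two receivers meet at high SNR under any i.i.d. interference. Theorem 3 shows that exponential interference nevertheless causes a strict loss at every finite SNR.

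Section II gives definitions and preliminaries. The entropy inequality is proved in Section III, the capacity bounds in Section IV, and the failure of WDP in Section V. Section VI contains examples, and Section VII concludes.

## II. BASIC DEFINITIONS AND PRELIMINARIES

### A. Basic definitions

Rates are in nats, boldface letters denote $n$-sequences, and $x^\pm=\max\{\pm x,0\}$.

***Definition 1:*** The AEN-BC with SI is the memoryless channel
$$Y_k=X+S+Z_k,\qquad k=1,2,3, \tag{1}$$
where $Z_k$ is exponential with mean $m_k$ and $0<m_1\le m_2\le m_3$. The interference $\boldsymbol S$ is i.i.d., independent of the noises, and known non-causally to the encoder. The two-receiver channel is obtained by deleting $Y_3$.

***Definition 2:*** A code sends independent uniform messages $M_k$ of rates $R_k$ to the respective receivers. Its input satisfies $X_i\ge0$ and $\frac1n\sum_i EX_i\le P$, where $P>0$. The capacity region $\mathcal C_S(P)$ is the closure of the set of rates at which the average error probability can be made to vanish, and its points are called achievable. We write $\mathcal C_0(P)$ when $S=0$.

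***Definition 3:*** The channel has the WDP property if $\mathcal C_S(P)=\mathcal C_0(P)$.

For a real $X$ with finite mean, independent of the noises, we put
$$I_k(X)=I(X;X+Z_k)=h(X+Z_k)-1-\ln m_k .$$
This is finite, because $X+Z_k$ has a bounded density and a finite mean.

### B. Preliminaries

We use three known facts.

1) In law, $Z_{k+1}$ is $Z_k$ plus an independent variable that is $0$ with probability $m_k/m_{k+1}$ and otherwise exponential with mean $m_{k+1}$. In coding arguments we may therefore take (1) to be physically degraded.

2) If $X\ge0$ and $EX\le P$, then
$$I_k(X)\le\ln(1+P/m_k), \tag{2}$$
with equality exactly when $X+Z_k$ is exponential with mean $P+m_k$. Such an input exists [12].

3) By [3], [4], $\mathcal C_0(P)$ is the closure of the set of triples satisfying
$$R_1\le I(X;X+Z_1|V),\quad R_2\le I(V;X+Z_2|U),\quad R_3\le I(U;X+Z_3) \tag{3}$$
for some Markov chain $U\to V\to X\ge 0$ with $EX\le P$. The same converse, with $U_i=(M_3,S^n,Y_3^{i-1})$ and $V_i=(U_i,M_2,Y_2^{i-1})$, gives $\mathcal C_S(P)\subseteq\mathcal C_0(P)$.

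***Lemma 1:*** If $X_j\to X$ in law and $\sup_jE|X_j|<\infty$, then $h(X_j+Z_k)\to h(X+Z_k)$.

*Proof:* Mutual information is lower semicontinuous, which gives one inequality. For the other, write $h(Y)=E\ln(\pi(1+Y^2))-D(P_Y\|\mathrm{Cauchy})$. The first term converges by uniform integrability, and divergence is lower semicontinuous. ∎

The next lemma is a form of Gel'fand–Pinsker coding that needs no assumption on the interference.

***Lemma 2:*** Let $W$ and $B$ have densities with finite entropies, and let $0\le R<h(W)-h(B)$. There are a random codebook $\Pi$, an encoder and a decoder with the following properties. Let $\Theta$ be independent of $\Pi$, and let a rate-$R$ message $M$ and a host sequence $\boldsymbol H\in\mathbb R^n$ be functions of $\Theta$.

1. The encoder maps $(M,\boldsymbol H,\Pi)$ to a sequence $\boldsymbol U$ such that $\boldsymbol U-\boldsymbol H$ is i.i.d. with the law of $W$ and is independent of $\Theta$.
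2. If $\boldsymbol Y$ is a function of $(\Theta,\boldsymbol U)$ and $\boldsymbol Y-\boldsymbol U$ is i.i.d. with the law of $B$, then the decoder recovers $(M,\boldsymbol U)$ from $(\boldsymbol Y,\Pi)$ with probability tending to one.

*Proof:* We use the Poisson matching lemma of Li and Anantharam [19, Lemma 2]. Given a $\sigma$-finite measure $\mu$, one Poisson process $\Pi$ selects, for each probability measure $\mathsf P\ll\mu$, a point $\tilde U_{\mathsf P}$ with law $\mathsf P$. If $\mathsf P$ is determined by $\Theta$ and $\mathsf Q\ll\mu$ by $(\Theta,\tilde U_{\mathsf P})$, then
$$\Pr\{\tilde U_{\mathsf Q}\ne\tilde U_{\mathsf P}\}\le E\min\Big\{1,\frac{d\mathsf P}{d\mathsf Q}(\tilde U_{\mathsf P})\Big\}.$$
Let $\mu$ be counting measure on messages times Lebesgue measure on $\mathbb R^n$. The encoder uses $\mathsf P=\delta_M\times p_W^n(\cdot-\boldsymbol H)$, and the decoder uses $\mathsf Q=\mathrm{Unif}\times p_B^n(\boldsymbol Y-\cdot)$. The ratio is $\lceil e^{nR}\rceil\,p_W^n(\boldsymbol U-\boldsymbol H)/p_B^n(\boldsymbol Y-\boldsymbol U)$, which tends to zero in probability by the law of large numbers. ∎

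In our schemes the input is i.i.d. and nonnegative with mean below $P$. Sending zero whenever $\sum_iX_i>nP$ adds a vanishing error probability. The codebooks can then be fixed without violating the input constraint.

## III. A SHARP ENTROPY INEQUALITY FOR EXPONENTIAL NOISE

In this section, $Z_1$ and $Z_2$ are independent, $m_1<m_2$, and $d=m_2-m_1$. For $\kappa>0$ put
$$\alpha=\frac{m_1+\kappa}{d},\qquad\beta=\frac{m_2+\kappa}{d},$$
so that $\beta-\alpha=1$ and $\alpha m_2-\beta m_1=\kappa$. All integrals in $q$ run over $(-1/m_2,\infty)$. Define
$$w(q)=\frac{(1+m_2q)^\alpha}{(1+m_1q)^\beta}e^{-\kappa q},\qquad K(\kappa)=\int\kappa(m_1+m_2+m_1m_2q)\,w(q)\,dq. \tag{4}$$
Let $Q$ have density proportional to the last integrand, which is positive, and let
$$X_\kappa=\beta m_1\ln(1+m_1Q)-\alpha m_2\ln(1+m_2Q).$$

***Theorem 1:*** For every $\kappa>0$ and every real $X$ with finite mean, independent of the noises,
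$$\beta\,h(X+Z_2)-\alpha\,h(X+Z_1)\ge1+\ln K(\kappa). \tag{5}$$
Equality holds if and only if $X$ has the law of a translate of $X_\kappa$.

***Corollary 1.1:*** For every $r\ge0$, the minimum of $I_2(X)$ over such $X$ with $I_1(X)=r$ equals
$$\Phi(r)=\sup_{\kappa>0}\frac{\alpha(r+\ln m_1)+\ln K(\kappa)}{\beta}-\ln m_2. \tag{6}$$
For $r>0$ it is attained by some $X_\kappa$. The function $\Phi$ is convex, continuous and increasing, with $\Phi(0)=0$ and $\Phi(r)\ge rm_1/m_2$.

The Gaussian analogy would predict that this minimum is
$$\Psi(r)=\ln\Big(1+\frac{m_1}{m_2}(e^r-1)\Big).$$

***Corollary 1.2:*** For every $r>0$, $\ \Psi(r)-\dfrac{e}{4\pi}\le\Phi(r)<\Psi(r)$.

***Proof of Theorem 1:***

*The extremal density:* Let $\varphi(x)=(1+x)\ln(1+x)-x$ and
$$\Lambda(q)=\alpha\varphi(m_2q)-\beta\varphi(m_1q),\qquad q\ge-1/m_2.$$
Direct computation gives $X_\kappa=-\Lambda'(Q)$, $\ \ln w=\Lambda-q\Lambda'$, $\ w'=-q\Lambda''w$, and
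$$\Lambda''(q)=\frac{\alpha m_2^2}{1+m_2q}-\frac{\beta m_1^2}{1+m_1q}=\frac{m_1m_2+\kappa(m_1+m_2+m_1m_2q)}{(1+m_1q)(1+m_2q)}>0. \tag{7}$$
Since $\Lambda(0)=\Lambda'(0)=0$, we have $\Lambda\ge0$. Also, $\Lambda'$ maps $(-1/m_2,\infty)$ onto $\mathbb R$. Define $g_*(x)=w(q)/K$ at $x=-\Lambda'(q)$. Equivalently,
$$\ln\big(Kg_*(x)\big)=\min_q\{\Lambda(q)+xq\}. \tag{8}$$
Thus $g_*$ is log-concave, $g_*'=qg_*$, and $g_*''=(q^2-1/\Lambda'')g_*$. By (7),
$$g_*+(m_1+m_2)g_*'+m_1m_2g_*''=\frac{\kappa(m_1+m_2+m_1m_2q)\,w(q)}{K\Lambda''(q)}.$$
The right side is the density of $X_\kappa$. The functions $g_*$ and $g_*'$ are integrable, and hence so is $g_*''$. Taking Fourier transforms shows that $g_*$ is the density of $X_\kappa+Z_1+Z_2$. In particular,
$$K=\int w\Lambda''\,dq. \tag{9}$$

*Reduction to one density:* For a general $X$, let $f_k$ be the density of $X+Z_k$, and let $g$ be that of $X+Z_1+Z_2$. The function $g$ is Lipschitz, is positive exactly on $(x_0,\infty)$ with $x_0=\operatorname{ess\,inf}X$, and tends to zero at both ends of this interval. Almost everywhere,
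$$f_1=g+m_2g',\qquad f_2=g+m_1g'.$$
Now $\int_a^bg'\ln g=[g\ln g-g]_a^b\to0$ as $a\downarrow x_0$ and $b\to\infty$. Since $\ln g$ is bounded above, it follows that $f_k\ln g$ is integrable and $-\int f_k\ln g=h(g)$. Writing $q=g'/g\ge-1/m_2$, we obtain
$$h(f_1)=h(g)-\int g\,\varphi(m_2q),\qquad h(f_2)=h(g)-\int g\,\varphi(m_1q). \tag{10}$$
Therefore (5) is equivalent to
$$h(g)+\int g\,\Lambda(g'/g)\ge1+\ln K. \tag{11}$$

*The logarithmic Sobolev step:* Inequality (11) has the form of the Euclidean logarithmic Sobolev inequality with a general convex cost [16], [18, Theorem 3.6]. Our $g$ is only Lipschitz and may vanish, so we give the transport proof, following [16], [17].

Let $G$ and $G_*$ be the distribution functions of $g$ and $g_*$, and let $\tau=G_*^{-1}\circ G$. Then $g=g_*(\tau)\tau'$ on $(x_0,\infty)$, and
$$\Lambda(q)-\ln g\stackrel{(a)}{\ge}\ln K-\tau q-\ln\tau'\stackrel{(b)}{\ge}1+\ln K-\tau q-\tau',$$
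where (a) follows from (8) and (b) from $\ln x\le x-1$. Multiplying by $g$ gives
$$g\,(\Lambda(q)-\ln g)\ge(1+\ln K)g-(\tau g)'.$$

It remains to see that $\tau g\to0$ at both ends. Put $\epsilon=\min\{G,1-G\}$. Since $g$ is Lipschitz, $g^2=O(\epsilon)$. Since the log-concave density $g_*$ has a finite third moment, Markov's inequality gives $|\tau|^3=O(1/\epsilon)$. Hence $\tau g=O(\epsilon^{1/6})$, and integration gives (11).

Equality forces $\tau'=1$, so that $g$ is a translate of $g_*$. Conversely, (a) and (b) are equalities for such a $g$. As $g$ determines the law of $X$, the proof is complete. ∎

The corollaries need the following estimates.

***Lemma 3:*** For every $\kappa>0$,
$$d\,e^\alpha\alpha^{-\alpha}\Gamma(\beta)\le K\le e(m_2+\kappa), \tag{12}$$
$$h(X_\kappa+Z_1+Z_2)-h(X_\kappa+Z_2)\le\frac{m_1}{m_2+\kappa}\le\frac{m_1}{m_2}e^{1-I_2(X_\kappa)}. \tag{13}$$

*Proof:* Apply (5) to the input $X\ge 0$ for which $X+Z_1$ is exponential with mean $m_1+\kappa=\alpha d$. By (2), $h(X+Z_2)\le1+\ln(\beta d)$. Thus $K\le\beta d(\beta/\alpha)^\alpha\le e\beta d$, which is the upper bound in (12).

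For the lower bound, fix $d$ and $\alpha$, and let the two means be $m$ and $m+d$ with $0\le m<\alpha d$. Then $\kappa=\alpha d-m$ and $\partial_m\Lambda=q(\ln w+\kappa q)$. We differentiate $K=\int\exp(\min_q\{\Lambda(q)+xq\})\,dx$ and return to the variable $q$:
$$\frac{dK}{dm}=\int q(\ln w+\kappa q)\,w\Lambda''\,dq=-\int w'(\ln w+\kappa q)\,dq=\kappa\int w\,dq>0.$$
Fubini's theorem justifies this, since $\int|w'|\,|\ln w+\kappa q|\,dq$ is locally bounded in $m\in[0,\alpha d)$. At $m=0$, (4) is a gamma integral equal to the left side of (12).

For (13), put $J_k=\int w/(1+m_kq)\,dq$. From $\int w'=0$ we get $\alpha m_2J_2-\beta m_1J_1=\kappa\int w>0$. So by (7) and (9),
$$K=\alpha m_2^2J_2-\beta m_1^2J_1\ge m_1(m_2+\kappa)J_1.$$
By (10) and $\varphi(x)\le x\ln(1+x)$, the left side of (13) is at most
$$-\frac{m_1}{K}\int w'\ln(1+m_1q)\,dq=\frac{m_1^2J_1}{K}\le\frac{m_1}{m_2+\kappa}.$$
Finally, equality in (11) and $\Lambda\ge0$ give $h(X_\kappa+Z_2)\le h(g_*)\le1+\ln K$. Hence $m_2e^{I_2(X_\kappa)}\le K\le e(m_2+\kappa)$. ∎

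*Proof of Corollary 1.1:* Theorem 1 gives $I_2(X)\ge\Phi(I_1(X))$, with equality for each $X_\kappa$. We show that $I_1(X_\kappa)$ takes every positive value.

Let $\delta=1/m_1-1/m_2$ and $T=\kappa(Q+1/m_2)$. Up to a translation,
$$X_\kappa=-\kappa\ln T+\beta m_1\ln(1+\delta\kappa/T),$$
and $T$ has density proportional to $(t+\kappa/m_1)\,t^\alpha(t+\delta\kappa)^{-\beta}e^{-t}$ on $t>0$. This expression is at most $(m_2/d)e^{-t}$ and tends to $e^{-t}$ as $\kappa\to0$. By dominated convergence and Lemma 1, $I_1(X_\kappa)$ and $I_2(X_\kappa)$ are continuous in $\kappa$ and tend to zero as $\kappa\to0$.

Next, $w\le1$ gives $h(g_*)\ge\ln K$, which tends to infinity with $\kappa$ by (12) and Stirling's formula. By (13), $I_1(X_\kappa)\ge I_2(X_\kappa)\to\infty$. So every positive value is taken.

The function $\Phi$ is a supremum of affine functions with slopes $\alpha/\beta\in(m_1/m_2,1)$, each passing through $(I_1(X_\kappa),I_2(X_\kappa))$. It is therefore convex, increasing and continuous. Letting $\kappa\to0$ gives $\Phi(r)\ge rm_1/m_2$, and a constant $X$ then gives $\Phi(0)=0$. ∎

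*Proof of Corollary 1.2:* Take $\kappa=m_1(e^r-1)$. The input used at the start of the proof of Lemma 3 has $I_1(X)=r$. Its output $X+Z_2$ has Laplace transform
$$\frac{1+m_1s}{(1+(m_1+\kappa)s)(1+m_2s)}$$
and is not exponential. Hence $\Phi(r)\le I_2(X)<\Psi(r)$ by (2).

The same $\kappa$ in (6), together with (12), gives
$$\Phi(r)-\Psi(r)\ge\frac{\alpha+\ln\Gamma(\beta)-\beta\ln\beta}{\beta}\stackrel{(a)}{\ge}-\frac1{2\beta}\ln\frac{e^2\beta}{2\pi}\stackrel{(b)}{\ge}-\frac e{4\pi},$$
where (a) is Stirling's lower bound and (b) follows from $\ln x\le x/e$. ∎

***Remark 1.1:*** Adding exponential noise is Hardy's averaging operator in logarithmic coordinates. The limiting case $m_1=0$ of (5) may thus be viewed as an entropic form of Bliss's inequality [20].

## IV. CAPACITY BOUNDS FOR THE AEN-BC WITH SIDE INFORMATION

Write $\Phi_{jk}$ and $\Psi_{jk}$ for the functions of Section III formed with the means $m_j<m_k$. When $m_j=m_k$, both denote the identity.

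***Theorem 2:*** Let the interference have any law.

*(a) Two receivers, $m_1<m_2$.* Every achievable pair satisfies
$$R_2+\Phi_{12}(R_1)\le\ln(1+P/m_2), \tag{14}$$
and a pair of nonnegative rates is achievable provided that
$$R_2+\Phi_{12}(R_1)<\ln(P/m_2). \tag{15}$$

*(b) Three receivers, $m_1<m_2<m_3$.* Put $\rho=\Phi_{23}(R_2+\Phi_{12}(R_1))$. Every achievable triple satisfies
$$R_3+\rho\le\ln(1+P/m_3), \tag{16}$$
and a triple of nonnegative rates is achievable provided that
$$R_3+\rho<\ln(P/m_3)-\frac{m_2}{m_3}e^{1-\rho}. \tag{17}$$

***Corollary 2.1:*** For two receivers, whenever $\Phi_{12}(R_1)<\ln(P/m_2)$, the largest achievable $R_2$ is
$$\ln(P/m_2)-\Phi_{12}(R_1)+\epsilon,\qquad0\le\epsilon\le m_2/P.$$
For three receivers, the right sides of (16) and (17) differ by at most $m_3/P+e\min\{m_2/m_3,\,e^{-R_2}\}$.

The last statement uses $\Phi_{23}(r)\ge r-\ln(m_3/m_2)$, which follows from $h(X+Z_3)\ge h(X+Z_2)$.

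***Proof of Theorem 2:***

*Achievability:* Assume (17). By continuity, choose $r>R_2+\Phi_{12}(R_1)$ and $P'<P$ such that (17) still holds with $\Phi_{23}(r)$ and $P'$ in place of $\rho$ and $P$. By Corollary 1.1 there are $D_1$ and $D_2$ with
$$I_1(D_1)=R_1,\quad I_2(D_1)=\Phi_{12}(R_1),\quad I_2(D_2)=r,\quad I_3(D_2)=\Phi_{23}(r).$$
Let $D$ be $D_2$ plus an independent copy of $Z_2$. Then
$$h(D)-h(D_1+Z_2)=r-\Phi_{12}(R_1)>R_2. \tag{18}$$
By (13) for the means $m_2,m_3$,
$$\ln(eP')-h(D+Z_3)\ge\ln\frac{P'}{m_3}-\Phi_{23}(r)-\frac{m_2}{m_3}e^{1-\Phi_{23}(r)}>R_3. \tag{19}$$

The extremal variables are unbounded below, so they cannot serve directly as channel inputs. We therefore encode the strongest receiver first and let the last layer enforce the input constraint.

***Codebook generation:*** Draw an ordinary codebook for $M_1$, i.i.d. with the law of $D_1$. Draw independent codebooks $\Pi_2$ and $\Pi_3$ as in Lemma 2. For $\Pi_2$ take $W=D$ and $B=D_1+Z_2$. For $\Pi_3$ take $W$ exponential with mean $P'$ and $B=D+Z_3$. When Lemma 2 is applied to $\Pi_k$, $\Theta$ consists of the messages, the interference, the noises and the other codebooks.

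***Encoding:*** Let $\boldsymbol D_1$ be the codeword of $M_1$. Encode $M_2$ with host $-\boldsymbol D_1$, obtaining $\boldsymbol U_2$. Then $\boldsymbol D=\boldsymbol U_2+\boldsymbol D_1$ is i.i.d. with the law of $D$. Encode $M_3$ with host $\boldsymbol S-\boldsymbol D$, obtaining $\boldsymbol U_3$. Send
$$\boldsymbol X=\boldsymbol U_3+\boldsymbol D-\boldsymbol S,$$
which is i.i.d. exponential with mean $P'$.

***Decoding:*** The outputs are
$$\boldsymbol Y_k=\boldsymbol U_3+\boldsymbol D+\boldsymbol Z_k=\boldsymbol U_3+\boldsymbol U_2+\boldsymbol D_1+\boldsymbol Z_k.$$
By (19), receiver 3 recovers $(M_3,\boldsymbol U_3)$. So do the other receivers, which can simulate its output. By (18), $(M_2,\boldsymbol U_2)$ can be recovered from $\boldsymbol Y_2-\boldsymbol U_3$, and hence by receivers 2 and 1. Receiver 1 is left with $\boldsymbol D_1+\boldsymbol Z_1$, which supports every rate below $I_1(D_1)=R_1$. Taking the closure proves that (17) suffices.

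For (15), omit the middle layer. Encode $M_2$ with host $\boldsymbol S-\boldsymbol D_1$ and an exponential $W$ of mean $P'$. This works when $R_2<\ln(eP')-h(D_1+Z_2)=\ln(P'/m_2)-\Phi_{12}(R_1)$.

*Converse:* Start from (3). Corollary 1.1 and Jensen's inequality give $I(X;X+Z_2|V)\ge\Phi_{12}(R_1)$. Therefore
$$I(X;X+Z_2|U)=I(V;X+Z_2|U)+I(X;X+Z_2|V)\ge R_2+\Phi_{12}(R_1).$$
The same argument gives $I(X;X+Z_3|U)\ge\rho$, and so $I_3(X)\ge R_3+\rho$. Now (2) gives (16). Using only the first step gives (14). ∎

Theorem 2 is weak at low SNR. There we combine its converse with the successive encoding used for Gaussian noise in [9] and [1, Section V].

***Proposition 2.1:*** Let $m_1\le m_2\le m_3$, and let the interference have any law. For all $P_k\ge0$ with $P_1+P_2+P_3\le P$, the rates
$$R_k=\ln\Big(1+\frac{P_k}{m_k+\sum_{j<k}P_j}\Big) \tag{20}$$
are achievable. Moreover, if $(R_1,R_2,R_3)\in\mathcal C_0(P)$ and $c=e/(4\pi)$, then the triple with coordinates $(R_k-c)^+$ has the form (20). Here $c$ nats is less than $0.32$ bit.

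*Proof:*

*Achievability:* We may assume $\sum_kP_k<P$ and omit layers with $P_k=0$. Put
$$n_k=m_k+\sum_{j<k}P_j,\qquad a_k=n_k+P_k,\qquad b_k=n_ka_k/P_k.$$
Let $W_k$ have density $e^{-x^+/a_k-x^-/b_k}/(a_k+b_k)$. Then
$$EW_k^+=P_k,\qquad EW_k^-=b_k-n_k,\qquad h(W_k)=1+\ln(a_k+b_k).$$
For $k=3,2,1$, apply Lemma 2 with an independent codebook and the host $\boldsymbol H_k=\boldsymbol S+\sum_{j>k}\boldsymbol W_j^+$, where $\boldsymbol W_j=\boldsymbol U_j-\boldsymbol H_j$. Send $\sum_k\boldsymbol W_k^+$.

By Lemma 2, the $\boldsymbol W_k$ are independent of one another and of the noise. Thus
$$\boldsymbol Y_k-\boldsymbol U_k=\boldsymbol W_k^-+\sum_{j<k}\boldsymbol W_j^++\boldsymbol Z_k$$
is i.i.d. and nonnegative with mean $b_k$. Its entropy per letter is at most $1+\ln b_k$. Hence the rate $\ln(1+a_k/b_k)=\ln(1+P_k/n_k)$ is achievable.

*Converse:* Delete the receivers with $R_k\le c$, and renumber the remaining ones $1,\dots,\ell$. If none remains, take all $P_k=0$. Otherwise define
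$$r_1=R_1,\qquad r_{k+1}=R_{k+1}+\Phi_{k,k+1}(r_k),$$
$$\tilde r_1=R_1-c,\qquad\tilde r_{k+1}=R_{k+1}-c+\Psi_{k,k+1}(\tilde r_k).$$
Corollary 1.2 gives $\tilde r_k\le r_k$ by induction. The converse argument of Theorem 2 gives $r_\ell\le\ln(1+P/m_\ell)$. The choice $\sum_{j\le k}P_j=m_k(e^{\tilde r_k}-1)$ is therefore admissible, and it turns (20) into $R_k-c$. ∎

***Remark 2.1:*** For two receivers, the boundary of (20) is $R_2+\Psi_{12}(R_1)=\ln(1+P/m_2)$. For fixed $R_1>0$ and $m_1<m_2$, this Gaussian formula falls short of capacity by $\Psi_{12}(R_1)-\Phi_{12}(R_1)>0$ in the limit $P\to\infty$.

## V. FAILURE OF THE WRITING ON DIRTY PAPER PROPERTY

In this section we assume the following.

**(A)** $E|S|<\infty$, and $S$ has a density that is positive on $(s_0,\infty)$ and zero elsewhere, for some $-\infty\le s_0<\infty$.

Every exponential law and every nondegenerate Gaussian law satisfies (A).

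***Theorem 3:*** Consider two receivers with $m_1<m_2$, any $P>0$, and interference satisfying (A). No boundary point $(R_1,R_2)$ of $\mathcal C_0(P)$ with $R_1>0$ and $R_2>0$ is achievable, even when $\boldsymbol S$ is also revealed to receiver 1.

***Corollary 3.1:*** Under (A), and for any $P>0$, the three-receiver channel has the WDP property if and only if $m_1=m_2=m_3$.

Indeed, if two means differ, apply Theorem 3 to those two receivers and give the third rate zero. If all three equal $m$, then (20) fills the region $\sum_kR_k\le\ln(1+P/m)$.

The proof of Theorem 3 needs no formula for $\mathcal C_0(P)$. We derive two conditions that a lossless scheme must meet, and then show that they force one rate to vanish. Suppose from now on that a point as in Theorem 3 is achievable with receiver 1 informed.

***Lemma 4:*** There are $\theta,\gamma>0$ and a triple $(U,S,X)$, independent of the noises, with $X\ge 0$ and $EX\le P$, such that the following hold. Here $f$ denotes the density of $X+Z_2$.

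1. $R_1\le I(X;X+Z_1|U,S)$ and $R_2\le I(U,S;X+Z_2)$.
2. $X+Z_2$ is independent of $S$, $\ U\to Y_2\to S$ is a Markov chain, and $\operatorname{ess\,inf}X=0$.
3. Over nonnegative random variables $\xi$ with finite mean, the functional
$$H(\xi)=I_1(\xi)+\theta D(P_{\xi+Z_2}\|f)-\gamma E\xi$$
has a finite maximum. Almost surely, the conditional law of $X$ given $(U,S)$ attains it.

*Proof:*

*Single-letter bound:* Following [7], [10], put $U_i=(M_2,Y_2^{i-1},S_{i+1}^n)$. Fano's inequality and the Csiszár sum identity give
$$nR_2\le\sum_i[I(U_i;Y_{2i})-I(U_i;S_i)]+o(n).$$
All terms in the sum identity are finite, since $h(Y_{2i})-h(Z_2)<\infty$. By physical degradedness,
$$nR_1\le\sum_iI(M_1;Y_{1i}|M_2,S^n,Y_1^{i-1},Y_2^{i-1})+o(n)\le\sum_i[h(Y_{1i}|U_i,S_i)-h(Z_1)]+o(n).$$
Including a uniform time index in $U$, we obtain a sequence of triples with $EX\le P$ that satisfy, up to vanishing errors,
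$$R_1\le I(X;X+Z_1|U,S),\qquad R_2\le I(U;Y_2)-I(U;S). \tag{21}$$

*Passing to the limit:* Replace $U$ by the conditional law of $(S,X)$ given $U$. This leaves (21) unchanged and makes $U$ a random probability measure on $\mathbb R\times[0,\infty)$. The laws of $(S,X)$ are tight, and hence so are those of $(U,S,X)$. Take a weak limit along a subsequence.

In the limit, $EX\le P$. Also, $U$ is still the conditional law of $(S,X)$ given $U$, because the identity $E[a(U)b(S,X)]=E[a(U)\int b\,dU]$ passes to the limit for bounded continuous $a,b$. The right sides of (21) equal
$$h(X+Z_1)-h(Z_1)-I(U,S;X+Z_1)$$
and
$$h(Y_2)-h(Z_2)-EJ(U)-I(U;S),$$
where $J(u)=I(S+X;Y_2)$ is computed under $(S,X)\sim u$. The entropies converge by Lemma 1. The remaining subtracted terms are lower semicontinuous, since $J$ is nonnegative and lower semicontinuous. So the limit satisfies (21) exactly.

*Equality conditions:* The convex region $\mathcal C_0(P)$ has a supporting line at $(R_1,R_2)$ with nonnegative weights. Both weights are positive, because neither rate is its single-user maximum. Indeed, $R_1+R_2\le\ln(1+P/m_1)$, and (14) holds with $\Phi_{12}(R_1)>0$. Write the weights as $(1,\theta)$.

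The maximum weighted sum over $\mathcal C_0(P)$ is concave, nondecreasing and unbounded in $P$, so it has a supergradient $\gamma>0$. By (3), every pair $(U',X')$ with $X'\ge0$ of finite mean satisfies
$$L(U',X'):=I(X';X'+Z_1|U')+\theta I(U';X'+Z_2)-\gamma EX'\le L^*, \tag{22}$$
where $L^*=R_1+\theta R_2-\gamma P$. The chain rule gives
$$I(U;Y_2)-I(U;S)=I(U,S;X+Z_2)-I(S;X+Z_2)-I(U;S|Y_2).$$
With (21), this proves statement 1. Comparing with (22) for $U'=(U,S)$ and $X'=X$ shows that the last two terms vanish and that $L((U,S),X)=L^*$. If $\operatorname{ess\,inf}X$ were positive, shifting $X$ down would increase $L$. This proves statement 2.

For statement 3, modify $((U,S),X)$ by using, with probability $\epsilon$, a new auxiliary symbol and the input $\xi$. Let $f_\epsilon$ be the new output density at receiver 2. Then (22) gives
$$L^*\ge(1-\epsilon)L^*+\epsilon\,[I_1(\xi)+\theta D(P_{\xi+Z_2}\|f_\epsilon)-\gamma E\xi].$$
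So the bracket is at most $L^*$. Letting $\epsilon\to0$, lower semicontinuity gives $H(\xi)\le L^*$. The average of $H$ over the conditional laws of $X$ is $L((U,S),X)=L^*$, so almost all of them attain $L^*$. ∎

Put $\mu_k=1/m_k$ and $\delta=\mu_1-\mu_2>0$. Write
$$f(a)=\mu_2e^{-\mu_2a}F(a),\qquad F(a)=E\big[e^{\mu_2X}1\{X\le a\}\big].$$
The function $F$ is nondecreasing and right-continuous, and it is positive on $(0,\infty)$ by Lemma 4.

***Lemma 5:*** For almost every $u$ there is a set $\Sigma$ of full Lebesgue measure in $(s_0,\infty)$ with the following property. For each $s\in\Sigma$ there is a positive multiple $\nu_s$ of the law of $S+X$ given $(U,S)=(u,s)$ such that the functions
$$N_s(y)=\int_{[s,y]}e^{\mu_1t}\nu_s(dt),\qquad B_s(y)=\int_{[s,y]}e^{\mu_2t}\nu_s(dt)$$
satisfy, for all $s<s'$ in $\Sigma$ and some constants $c(s,s')>0$,
$$B_{s'}(y)\,F(y-s)=c(s,s')\,B_s(y)\,F(y-s'),\qquad y>s', \tag{23}$$
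$$N_s(y)=\max\{N_s(s'-),\,N_{s'}(y)\},\qquad y\ge s'. \tag{24}$$

Relation (24) is modeled on the max–min formula of isotonic regression [21]. We prove it directly.

*Proof:* Since $I(U;Y_2)<\infty$, statement 2 of Lemma 4 shows that, given $U=u$, the pair $(S,Y_2)$ has a density of the form $p_S(s)\,\pi(y)\,f(y-s)$. Here $\pi$ depends on $u$.

Let $\sigma_s$ be the law of $S+X$ given $(u,s)$, and let $z(s)=\int\pi(y)f(y-s)\,dy$. For a finite measure $\nu$, let $f_k^\nu$ be its convolution with the density of $Z_k$. For almost every $s$ under the law of $S$ given $u$, we have $0<z(s)<\infty$ and
$$f_2^{\sigma_s}(y)=\pi(y)f(y-s)/z(s)\quad\text{for a.e. }y. \tag{25}$$
The left side is positive on a half-line, so $\pi>0$ a.e. on a half-line. Hence $z(s)>0$ for every $s$. By (A), the law of $S$ given $u$ is then equivalent to Lebesgue measure on $(s_0,\infty)$.

Let $\Sigma$ consist of those $s$ for which (25) holds, $\sigma_s$ has finite mean, and the conditional law of $X$ maximizes $H$. For any multiple $\nu_s$ of $\sigma_s$ we have $f_2^{\nu_s}(y)=\mu_2e^{-\mu_2y}B_s(y)$. Thus (25) and right-continuity give (23).

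To prove (24), fix $s<s'$ in $\Sigma$. For measures $\nu$ bounded by a multiple of $\sigma_s+\sigma_{s'}$, define
$$\mathcal G(\nu)=-\int f_1^\nu\ln f_1^\nu+\theta\int f_2^\nu\ln\pi-\gamma\int t\,\nu(dt).$$
These integrals converge absolutely. For the middle one, this follows from (25) and the finiteness of $H$.

If such a $\nu$ is the law of $s+\xi$ with $\xi\ge0$, then (25) gives
$$H(\xi)=\mathcal G(\nu)+\theta D(f_2^\nu\|f_2^{\sigma_s})+\text{const}.$$
Hence $\sigma_s$ is the unique maximizer of $\mathcal G$ among such probability measures on $[s,\infty)$. For a probability measure $\nu$, the function $\mathcal G(\lambda\nu)=\lambda\mathcal G(\nu)-\lambda\ln\lambda$ has maximum $e^{\mathcal G(\nu)-1}$, attained only at $\lambda=e^{\mathcal G(\nu)-1}$. Therefore
$$\nu_s=e^{\mathcal G(\sigma_s)-1}\sigma_s$$
is the unique maximizer among such finite measures on $[s,\infty)$. The same holds for $\nu_{s'}$ on $[s',\infty)$.

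We now use an exchange argument. Suppose $N$ and $\hat N$ are nondecreasing and right-continuous, and vanish to the left of $s$ and $s'$ respectively. Suppose also that $N+\hat N=N_s+N_{s'}$ and that $N$ lies pointwise between $N_s$ and $N_{s'}$. Put $\nu=e^{-\mu_1t}dN$ and $\hat\nu=e^{-\mu_1t}d\hat N$. Then $\nu+\hat\nu=\nu_s+\nu_{s'}$ and $f_1^\nu(y)=\mu_1e^{-\mu_1y}N(y)$. Concavity of $-x\ln x$ gives
$$\mathcal G(\nu)+\mathcal G(\hat\nu)\ge\mathcal G(\nu_s)+\mathcal G(\nu_{s'}).$$
By uniqueness, $N=N_s$.

First take $N=\max\{N_s,N_{s'}\}$ and $\hat N=\min\{N_s,N_{s'}\}$. This gives $N_{s'}\le N_s$.

Next put $C=N_s(s'-)$. Take $N=N_s$ and $\hat N=0$ to the left of $s'$, and on $[s',\infty)$ take
$$N=\max\{C,N_{s'}\},\qquad\hat N=N_s-C+\min\{C,N_{s'}\}.$$
These functions meet the conditions above, and $N=N_s$ is (24). ∎

***Proof of Theorem 3:*** Fix $u$ as in Lemma 5, and put $\phi=\ln F$ on $(0,\infty)$. Integration by parts gives
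$$B_s(y)=e^{-\delta y}N_s(y)+\delta\int_s^ye^{-\delta t}N_s(t)\,dt. \tag{26}$$
For $s<s'$ in $\Sigma$, (24) has two consequences on $(s',\infty)$:

(i) every increment of $B_{s'}$ is at least the corresponding increment of $B_s$;

(ii) $B_s-B_{s'}\ge\delta\int_s^{s'}e^{-\delta t}N_s(t)\,dt\ge0$.

We distinguish two cases. Which case holds does not depend on $u$.

*Case 1: $\phi$ is affine.* By (23), $B_{s'}=c'B_s$ on $(s',\infty)$ for a constant $c'$. If $\nu_s$ is not concentrated at one point, choose $s'\in\Sigma$ such that $\nu_s$ has mass strictly on each side of $s'$. Then (ii) gives $c'<1$, while (i) gives $c'\ge1$. So every $\nu_s$ is concentrated at one point, and $X$ is a function of $(U,S)$. Lemma 4 gives $R_1=0$, a contradiction.

*Case 2: $\phi$ is not affine.* By (23), whether $B_s(y)>0$ does not depend on the choice of $s\in\Sigma$ below $y$. The $y>s_0$ for which it holds form a half-line. Let $y_0\ge s_0$ be its infimum.

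For $y_0<s<s'$ in $\Sigma$, (i) and (ii) show that $B_{s'}/B_s$ is nondecreasing on $(s',\infty)$. By (23), so is $\phi(y-s')-\phi(y-s)$. Every positive number occurs as $s'-s$. Hence $\phi$ is midpoint concave and, being monotone, concave. As it is not affine, there is $a_0>0$ such that its one-sided derivatives satisfy
$$\phi'(a)>\phi'(a')\quad\text{whenever }0<a<a_0<a'. \tag{27}$$

Let $s'\in\Sigma$ exceed $y_0+a_0$, and choose $s\in\Sigma\cap(y_0,s'-a_0)$. By (23) and (27), $B_{s'}/B_s$ is strictly increasing on $(s',s'+a_0)$. Hence so are $B_{s'}$ and $N_{s'}$. For $s''\in\Sigma\cap(s',s'+a_0)$, (24) then forces $N_{s'}=N_{s''}$ on $[s'',\infty)$.

Chaining these equalities, we find one positive, strictly increasing, right-continuous function $N$ such that $N_s=N$ on $[s,\infty)$ for all $s\in\Sigma$ above $y_0+a_0$. For these $s$, (26) reads
$$B_s(y)=e^{-\delta y}N(y)+\delta\int_s^ye^{-\delta t}N(t)\,dt. \tag{28}$$

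For two such states $s<s'$, the difference $B_s-B_{s'}$ is a positive constant on $(s',\infty)$, and $B_s$ is strictly increasing. So $B_{s'}/B_s$ is strictly increasing on all of $(s',\infty)$, and $\phi$ is strictly concave by (23). Thus (27) holds for every $a_0>0$, and (28) holds for every $s\in\Sigma$ above $y_0$.

Moreover, $y_0=s_0$. Otherwise take $s<s'<y_0$ in $\Sigma$. Then $N_s(s'-)=0$, so $B_s=B_{s'}$ by (24). By (23), $\phi(y-s')-\phi(y-s)$ is constant for $y>y_0$, which contradicts strict concavity. So (28) holds for every $s\in\Sigma$.

Finally, use (28) to define $B_s$ for all $s>s_0$. For fixed $y>y'>s_0$, (23) and continuity show that
$$\ln B_s(y)-\ln B_s(y')-\phi(y-s)+\phi(y'-s)$$
does not depend on $s\in(s_0,y')$. The right derivative of $B_s(y)$ in $s$ is $-\delta B_s(s)$. Differentiating from the right and then letting $y'\downarrow s$, we obtain
$$\frac{B_s(s)}{B_s(s+a)}=1+\frac{\phi'_-(a)-\phi'(0+)}{\delta},\qquad a>0.$$
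The right side depends on neither $u$ nor $s$, and the left side determines the law of $X$ given $(u,s)$. So $X$ is independent of $(U,S)$. Lemma 4 gives $R_2=0$, again a contradiction. ∎

## VI. EXAMPLES

*Example 1:* The constant in Corollary 1.2 is close to the best possible. Let $m_2=1$ and $X=-\ln G$, where $G$ has density $te^{-t}$ on $t>0$. Then $X+Z_2$ is a standard Gumbel variable. With $\gamma_E$ denoting Euler's constant, $h(X)=2\gamma_E$ and $h(X+Z_2)=1+\gamma_E$. For $r=I_1(X)$, the bound $h(X+Z_1)\ge h(X)$ gives
$$\Psi(r)-\Phi(r)\ge\ln\big(1-m_1+e^{2\gamma_E-1}\big)-\gamma_E.$$
As $m_1\to0$, the right side tends to $0.196\ldots$, while $e/(4\pi)=0.216\ldots$.

*Example 2:* Let all three noises and the interference be exponential with mean $m$. For this channel, [1, Theorem 6] states the bound $R_k\le\ln(2+P/m)-0.154431$. It is derived from $C\le I(X;Y)$, which applies when the encoder ignores the interference. It does not hold for an informed encoder, since the rate $\ln(1+P/m)$ from (20) exceeds it whenever $P\ge5m$.

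## VII. CONCLUSION

We found the exact trade-off between the informations carried by two exponential noise channels with a common, unconstrained input. For any i.i.d. interference, it gives the high-SNR capacity region of the two-receiver AEN-BC, and three-receiver bounds with the explicit gap of Corollary 2.1. It also gives the capacity region to within 0.32 bit per receiver for all parameters. Under assumption (A), unequal noise means destroy the WDP property at every SNR.

The exact region at finite SNR remains open. Theorem 3 gives no numerical lower bound on the loss, and for three receivers it does not address boundary points at which all three rates are positive.
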